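# Two-Point Star Subgradient Methods without a Stopping Test for Quasi-Convex Problems Whose Solution Set Contains a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a continuous quasi-convex function over a known compact convex set in $\mathbb R^n$ of diameter at most $R$, when only unit star subgradients are observed. Such a vector does not signal optimality, because every direction is admissible at a global minimizer. Assuming that the solution set contains a ball of known radius $r$, we give a deterministic method that makes $O(n\log(nR/r))$ oracle calls and returns two points, one of which is an exact solution. At most $\log_2(R/\delta)$ further calls give a single point within distance $\delta\le r$ of the solution set. No function value, optimal value or Hölder condition is used. For $R/r\ge\max\{n,64\}$, the total is optimal up to a constant factor, even among randomized methods, and the two points cannot be replaced by one. A second deterministic method finds two such points with $O((R/r)^{10})$ calls in every dimension. The methods apply to any convex subset of the constraint set that contains such a ball and is given by an exact separation oracle that answers arbitrarily inside it. Only oracle calls are counted.

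**Keywords:** quasi-convex optimization; star subgradient; finite convergence; separation oracle; oracle complexity; delay

## 1. Introduction

This paper concerns the problem

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x\in X,\end{array}\tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ is continuous and quasi-convex, and $X$ is a nonempty compact convex set of diameter at most $R$. We write $f^*$ for the optimal value and $X^*$ for the solution set.

Problem (1) includes many fractional programs, as well as the search for a best alternative under convex preferences. Its basic first-order object is the star subgradient [1], a normal vector to a strict sublevel set. Kiwiel [2] analyzed the iteration

$$x_{k+1}:=P_X(x_k-\alpha_kg_k),$$

where $g_k$ is a unit star subgradient at $x_k$. Inexact versions and convergence rates were studied in [3,4].

Pankoon and Nimana [5] introduced two variants with delayed star subgradients. The first, DSSM-I, uses directions alone. To obtain convergence of the whole sequence, and finite convergence when $X^*$ contains a ball, they pass to DSSM-II, which tests whether $f(x_k)=f^*$. They could not run DSSM-II on their production model, whose optimum is unknown. The test matters because a unit star subgradient can send the iterate out of $X^*$. If function values can be compared, one may keep the best iterate. We ask whether the directions themselves suffice to identify a solution.

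The same question arises for convex feasibility. Cutting-plane methods [6–9] stop when a separation oracle confirms membership. For a set containing a ball of radius $r$, the optimal number of calls has order $n\log(1+R^2/(nr^2))$; see [8] and, for all dimensions, Obozov and Gasnikov [10]. Suppose instead that the oracle returns an arbitrary direction inside the set. Some query still lands in the set, but the method does not know which one, and the answer to that query may discard almost all of the set.

Known ways of avoiding function values do not cover this situation. The accuracy certificates of Nemirovski, Onn and Rothblum [11] average the queries and rely on a convex structure behind all the answers. Contextual search methods [12,13] require every cut to retain one hidden point. Search with lies [14] bounds the number of false answers, whereas here there is no such bound.

We know of no earlier complexity result for this model. Assuming that the target set contains a ball of known radius $r$, we prove the following.

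- Two points, one of which lies in the set, can be found deterministically with $O(n\log(nR/r))$ calls, or with $O((R/r)^{10})$ calls regardless of $n$.
- With failure probability $\eta$, it is enough to make $O((R/r)^2\log(nR/(r\eta)))$ calls.
- No finite method finds a single point of the set with probability above $1/2$ on every instance with $R\ge 8r$.
- For $\delta\le r$ and $R/r\ge\max\{n,64\}$, the worst-case number of calls needed to find a single point within distance $\delta$ of the set is

$$\Theta\bigl(n\log(R/r)+\log(R/\delta)\bigr).$$

In the last range, the loss of the membership answer therefore costs only a constant factor and one bisection on a segment.

Section 2 describes the oracle and the classical tools. Section 3 presents the methods and their consequences for problem (1), including a linear rate for DSSM-I. Section 4 proves the lower bounds, and Section 5 concludes.

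## 2. Preliminaries

We use the Euclidean inner product and norm. The closed ball with center $x$ and radius $\rho$ is $B(x,\rho)$, and $e_1,\dots,e_n$ are the coordinate vectors. The metric projection $P_Y$ onto a nonempty closed convex set $Y$ is nonexpansive. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute.

The star subdifferential of $f$ at $x$ is

$$\partial^\star f(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$

It always contains a unit vector [3] (Lemma 2.1), and it equals $\mathbb R^n$ at a global minimizer.

**Definition 1.** *A* silent oracle *for a nonempty convex set $K\subset X$ answers each query $x\in X$ with a unit vector $g$. If $x\notin K$, then $\langle g,y-x\rangle<0$ for all $y\in K$. If $x\in K$, then $g$ is arbitrary and may depend on the whole history.*

The *cut* of a query is the affine function $\ell(y):=\langle g,y-x\rangle$. For a query $x\notin K$, the definition gives

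$$\ell(y)<-\sigma\quad\text{if }B(y,\sigma)\subset K,\qquad\qquad \ell(z)\le\operatorname{dist}(z,K)\quad\text{for all }z.\tag{2}$$

Computations with the known set $X$ and with past answers are exact and free of charge.

**Lemma 1.** *Let $t\ge f^*$. An oracle that returns a unit star subgradient when $f(x)>t$, and any unit vector otherwise, is a silent oracle for $K_t:=\{x\in X:f(x)\le t\}$.*

**Proof.** Let $f(x)>t$ and $y\in K_t$. By continuity, $f(y+\epsilon g)<f(x)$ for some $\epsilon>0$. Hence $\langle g,y-x\rangle\le-\epsilon$. □

**Fact 1** (Grünbaum [15]). *A closed half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.*

**Fact 2** (Helly). *If finitely many convex sets in $\mathbb R^n$ have empty intersection, then some $n+1$ or fewer of them have empty intersection.*

We also recall the basic estimate for projected steps. Let $Y\subset X$ be nonempty, compact and convex, and let $x_1\in Y$. For arbitrary unit vectors $g_i$, set

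$$x_{i+1}:=P_Y\bigl(x_i-RN^{-1/2}g_i\bigr),\qquad i=1,\dots,N.\tag{3}$$

Summing $\|x_{i+1}-y\|^2\le\|x_i-y\|^2+2RN^{-1/2}\langle g_i,y-x_i\rangle+R^2/N$ yields

$$\sum_{i=1}^N\langle g_i,y-x_i\rangle\ge-R\sqrt N\qquad\text{for all }y\in Y.\tag{4}$$

The next lemma is a standard form of accuracy certificate; compare [11].

**Lemma 2.** *Let $Y\subset X$ be nonempty, compact and convex, and let $0<\sigma\le R$. Whatever unit vectors are returned, a deterministic method with at most*

$$N(\sigma):=\min\bigl\{\lceil3n\ln(2R/\sigma)\rceil,\ \lceil R^2/\sigma^2\rceil\bigr\}$$

*queries in $Y$ finds $m\le\min\{n+1,N(\sigma)\}$ queried points $x_i$, with cuts $\ell_i$, and weights $\lambda_i\ge0$ of sum one such that*

$$\sum_{i=1}^m\lambda_i\ell_i(y)\ge-\sigma\qquad\text{for all }y\in Y.\tag{5}$$

**Proof.** We first arrange that $\max_i\ell_i\ge-\sigma$ on $Y$. By (4), this takes at most $\lceil R^2/\sigma^2\rceil$ steps of (3).

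Alternatively, use the centroid method [6,7] in the affine hull of $Y$. Put $G_0:=Y$, query the centroid of $G_{i-1}$, and set $G_i:=G_{i-1}\cap\{\ell_i\le0\}$. If a cut vanishes on $Y$, we are done. Otherwise, after $N=\lceil3n\ln(2R/\sigma)\rceil$ steps, Fact 1 gives

$$\operatorname{vol}G_N\le e^{-N/3}\operatorname{vol}Y\le(\sigma/2R)^n\operatorname{vol}Y.$$

A point $y\in Y$ with $\max_i\ell_i(y)<-\sigma$ would give $y+(\sigma/R)(Y-y)\subset G_N$, contradicting this bound.

Now apply Fact 2 to the sets $\{y\in Y:\ell_i(y)<-\sigma\}$ to retain at most $n+1$ cuts. The minimax theorem supplies the weights. □

## 3. Algorithms and Convergence Results

The methods find a point of $K$ by catching the oracle in a false answer. If $z$ is known to be close to $K$ and some earlier cut is large at $z$, then (2) shows that the query behind that cut lies in $K$. We first construct such points $z$. We then show how to force them to violate an earlier cut.

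**Assumption 1.** *The unknown convex set $K\subset X$ is given by a silent oracle and contains a ball $B(c,r)$. The radius $r>0$ is known, and the center $c$ is not.*

Throughout, $\kappa:=R/r$, so that $\kappa\ge2$.

### 3.1. List Contraction Method

The first method shrinks a list of candidates while ensuring that it continues to meet $K$.

---

**Algorithm 1** List Contraction Method, $\mathrm{LCM}(Y,\sigma,\delta)$

**Initialization:** Take a nonempty compact convex set $Y\subset X$ and $0<\delta\le\sigma\le R$. Let $\mathcal L$ be the list of points given by Lemma 2. Choose $z\in Y$ and put $\rho:=R$.

**Iterative Step:** While $\rho>\delta$, let $F$ consist of the entries of $\mathcal L$ outside $B(z,\rho/2)$.

(a) If $\operatorname{conv}F$ meets $B(z,\rho/2)$, query a point $w$ of the intersection and obtain $g$. Choose $a\in F$ with $\langle g,a-w\rangle\ge0$, and replace $a$ by $w$ in $\mathcal L$.

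(b) Otherwise, choose a unit vector $u$ with $\langle u,a-z\rangle\ge\rho/2$ for all $a\in F$. Set $z:=P_Y(z+\tfrac38\rho u)$ and $\rho:=\tfrac78\rho$.

**Output:** $z$.

---

**Remark 1.** In (a), the entry $a$ exists because $w\in\operatorname{conv}F$. In (b), the vector $u$ exists by separation, and any unit vector will do if $F$ is empty.

**Theorem 1.** *Algorithm 1 returns a point $z\in Y$ after at most*

$$N(\sigma)+\min\{n+1,N(\sigma)\}\,\lceil\log_{8/7}(R/\delta)\rceil\tag{6}$$

*calls. If the oracle is a silent oracle for $K$ and $B(y,\sigma)\subset K$ for some $y\in Y$, then $\operatorname{dist}(z,K)\le\delta$.*

**Proof.** The length of $\mathcal L$ never changes, and each step (a) removes one entry from $F$. Thus at most $|\mathcal L|$ calls are made for each value of $\rho$. This proves (6).

We claim that $\mathcal L\subset Y\cap B(z,\rho)$ throughout. This holds initially and is preserved by (a). In (b), put $z':=z+\frac38\rho u$. An entry outside $F$ is within $\frac12\rho+\frac38\rho=\frac78\rho$ of $z'$. An entry $a\in F$ satisfies

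$$\|a-z'\|^2\le\rho^2-\tfrac38\rho^2+\tfrac9{64}\rho^2=\bigl(\tfrac78\rho\bigr)^2.$$

Projecting $z'$ onto $Y$ does not increase these distances, so the claim follows.

Now suppose that $y\in Y$ and $B(y,\sigma)\subset K$. The initial list meets $K$, since otherwise (2) would contradict (5) at $y$. In a step (a), either $w\in K$, or Definition 1 shows that the discarded entry $a$ is not in $K$. Hence the list always meets $K$. At termination, $\operatorname{dist}(z,K)\le\rho\le\delta$. □

The following lemma turns this approximate conclusion into an exact one.

**Lemma 3.** *Let $\ell_i$, $i\in I\ne\emptyset$, be the cuts of earlier queries $x_i$ to a silent oracle for $K$. Let $\lambda_i\ge0$ have sum at most one, and let $0<\delta\le\sigma\le R$. With at most (6) calls, one can select $j\in I$ with the following property: if there is a point $y$ such that*

$$B(y,\sigma)\subset K\qquad\text{and}\qquad\sum_{i\in I}\lambda_i\ell_i(y)\ge2\delta,$$

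*then $x_j\in K$.*

**Proof.** Put $Y:=\{y\in X:\sum_{i\in I}\lambda_i\ell_i(y)\ge2\delta\}$. If $Y$ is empty, select any index. Otherwise, compute $z:=\mathrm{LCM}(Y,\sigma,\delta)$. Since $z\in Y$, we can select $j$ with $\ell_j(z)\ge2\delta$.

If a point $y$ as in the statement exists, then $y\in Y$, and Theorem 1 gives $\operatorname{dist}(z,K)\le\delta<\ell_j(z)$. By (2), $x_j\in K$. □

### 3.2. Two-Point Method I

The first output of the main method is the query of largest weight in a certificate. If that query is not in $K$, then the remaining cuts must be positive on average at $c$, and Lemma 3 applies to them.

---

**Algorithm 2** Two-Point Method I (TPM-I)

**Initialization:** Put $\sigma_0:=r/(2(n+1))$.

**Step 1:** Apply Lemma 2 to $X$ and $\sigma_0$. Number the points so that $\lambda_1$ is the largest weight, and put $a:=x_1$.

**Step 2:** If $m=1$, put $b:=a$. Otherwise, apply Lemma 3 to $I=\{2,\dots,m\}$ with the same weights, $\sigma=r$ and $\delta=\sigma_0/2$. Put $b:=x_j$.

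**Output:** $a$ and $b$.

---

**Theorem 2.** *Under Assumption 1, at least one of the two points returned by TPM-I belongs to $K$. The number of calls is at most*

$$14(n+1)\ln\bigl(4(n+1)\kappa\bigr).$$

**Proof.** Suppose that $a\notin K$. Then $\ell_1(c)<-r$ by (2). Since $\lambda_1\ge1/(n+1)$, inequality (5) gives

$$\sum_{i=2}^m\lambda_i\ell_i(c)\ge-\sigma_0+\frac r{n+1}=\sigma_0.$$

In particular, $m\ge2$. As $\sigma_0=2\delta$, Lemma 3 with $y=c$ shows that $b\in K$.

Put $\Lambda:=\ln(4(n+1)\kappa)=\ln(R/\delta)$, so that $\Lambda>2$. The two uses of Lemma 2 cost at most $2(3n\Lambda+1)\le6(n+1)\Lambda$ calls. Since $1/\ln(8/7)<7.5$, the contraction costs at most $(n+1)(7.5\Lambda+1)\le8(n+1)\Lambda$ calls. □

**Remark 2.**

(i) The method is deterministic and sees $K$ only through the answers. Fix any map from $X$ to the unit sphere. The same two points then meet *every* convex subset of $X$ that contains a ball of radius $r$ and has this map as a silent oracle.

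(ii) If $r$ is unknown, run TPM-I with $r_j:=R(2n)^{-2^j}$ for $j=0,1,\dots$. Run $j$ costs $O(2^jn\log(2n))$ calls. A correct pair therefore appears within $O(n\log(n\kappa))$ calls in total, and all later pairs are correct.

### 3.3. Two-Point Method II

In high dimension, a certificate need not contain a cut of large weight. We show that either some group of cuts can play that role, or many answers are almost orthogonal. In the second case, a counting argument identifies a single point of $K$. It uses graphs of polynomials as sets with small intersections, as in [16].

Choose a prime $q\in[81\kappa^2,162\kappa^2]$, and put

$$N:=\lceil68q^2\kappa\rceil^2,\qquad\delta:=\frac r{2N}.$$

Run (3) on $X$ for $N$ steps, with $g_i$ the answer at $x_i$. For a nonempty set $I\subset\{1,\dots,N\}$, write $\ell_I:=\sum_{i\in I}\ell_i$ and $g_I:=\sum_{i\in I}g_i$.

The *representative* $j(I)\in I$ is the index selected by Lemma 3 with weights $1/|I|$, with $\sigma=r/2$, and with this $\delta$. Computing it costs $O(\kappa^2\log\kappa)$ calls. Take $y=c+\frac r2g_I/\|g_I\|$ in that lemma, or $y=c$ if $g_I=0$. Since $2\delta|I|\le r$, we obtain

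$$x_{j(I)}\notin K\quad\Longrightarrow\quad\ell_I(c)<r-\frac r2\|g_I\|.\tag{7}$$

---

**Algorithm 3** Two-Point Method II (TPM-II)

**Initialization:** Generate $x_1,\dots,x_N$ as above.

**Step 1:** If some $I$ has $\|g_I\|\ge4\kappa\sqrt N$, return $x_{j(I)}$ and $x_{j(I^c)}$. Omit the second point if the complement $I^c$ is empty.

**Step 2:** Compute $z:=\mathrm{LCM}(X,r,\delta)$. If $\ell_i(z)>\delta$ for some $i\le N$, return $x_i$.

**Step 3:** Choose a set $T$ of $q^2$ indices such that

$$\sum_{i'\in T\setminus\{i\}}|\langle g_i,g_{i'}\rangle|\le\frac12\quad\text{and}\quad\ell_i(z)\ge-\frac rq\qquad\text{for all }i\in T.\tag{8}$$

Identify $T$ with $\mathbb F_q^2$. Compute the representatives of the graphs of all $q^3$ polynomials over $\mathbb F_q$ of degree at most two. Return $x_j$ for an index $j$ that represents at least $q$ graphs.

---

**Lemma 4.** *If Step 3 is reached, it can be carried out.*

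**Proof.** Fix $i$ and split the indices $i'$ according to the sign of $\langle g_i,g_{i'}\rangle$. Since Step 1 did not stop the method,

$$\sum_{i'=1}^N|\langle g_i,g_{i'}\rangle|\le8\kappa\sqrt N.$$

Put $\nu_i:=\max\{0,-\ell_i(z)\}$. Since Step 2 did not stop the method, (4) gives

$$\sum_{i=1}^N\nu_i\le N\delta+R\sqrt N\le2R\sqrt N.$$

Let $U$ be a uniformly random set of $2q^2$ indices. For $i\in U$, define

$$\beta_i:=\sum_{i'\in U\setminus\{i\}}|\langle g_i,g_{i'}\rangle|+\frac{q\nu_i}{2r}.$$

The expected average of $\beta_i$ over $U$ is at most

$$\frac{2q^2}N\cdot8\kappa\sqrt N+\frac{q\kappa}{\sqrt N}\le\frac{17q^2\kappa}{\sqrt N}\le\frac14.$$

For some $U$, therefore, at least $q^2$ members satisfy $\beta_i\le1/2$. Any $q^2$ of them satisfy (8). Such a set can be found by exhaustive search without further calls.

Finally, $q^3$ graphs are assigned to $q^2$ indices, so some index represents at least $q$ graphs. □

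**Theorem 3.** *Under Assumption 1, TPM-II returns at most two points, one of which belongs to $K$. It makes $O(\kappa^{10})$ calls, independently of $n$.*

**Proof.** Suppose that the method stops in Step 1 and no returned point lies in $K$. By (4) and (7),

$$-R\sqrt N\le\sum_{i=1}^N\ell_i(c)<2r-2R\sqrt N.$$

This is impossible because $2r\le R$. If the method stops in Step 2, its output belongs to $K$ by Theorem 1 and (2).

Consider Step 3. By (8) and Gershgorin's theorem, the Gram matrix of $(g_i)_{i\in T}$ has all its eigenvalues in $[1/2,3/2]$. Let $I_1,\dots,I_q$ be distinct graphs represented by $j$. Each has $q$ elements, and any two share at most two. With $\bar g:=q^{-1}\sum_sg_{I_s}$, it follows that

$$\|g_{I_s}\|\ge\sqrt{q/2},\qquad\|\bar g\|^2\le\frac3{2q^2}\sum_{s,s'}|I_s\cap I_{s'}|\le\frac92.$$

Suppose that $x_j\notin K$. By (7) and (8),

$$\langle g_{I_s},c-z\rangle=\ell_{I_s}(c)-\ell_{I_s}(z)<2r-\frac r2\sqrt{q/2}\qquad\text{for every }s.$$

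Averaging over $s$ and using $\|c-z\|\le R$ gives

$$-\frac{3R}{\sqrt2}<2r-\frac r2\sqrt{q/2}.$$

Thus $\sqrt q<4\sqrt2+6\kappa<9\kappa$, contrary to the choice of $q$.

The initialization costs $N=O(\kappa^{10})$ calls. The remaining steps cost $O(q^3\kappa^2\log\kappa)=O(\kappa^8\log\kappa)$ calls. □

Randomization reduces the exponent to two, at the price of a logarithmic factor that involves the dimension.

**Theorem 4.** *Let Assumption 1 hold, with $K$ fixed in advance, and let $\eta\in(0,1)$. A randomized method with $O(\kappa^2\log(n\kappa/\eta))$ calls returns two points, one of which belongs to $K$ with probability at least $1-\eta$.*

**Proof.** Put $N:=\lceil4\kappa^2\rceil$ and $s:=r/(2\sqrt n)$. Run (3) on $X$, but obtain $g_i$ at $w_i:=x_i+\xi_i$, where the $\xi_i$ are independent and uniform in $[-s,s]^n$. If $w_i\notin X$, let $g_i$ be the unit vector along $w_i-P_X(w_i)$, which also satisfies (2).

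By (4), some $i$ has $\langle g_i,c-x_i\rangle\ge-r/2$. Since $\|\xi_i\|\le r/2$, we get $\langle g_i,c-w_i\rangle\ge-r$. Hence $w_i\in K$ by (2).

Put $d:=\eta s/(Nn)$. For $e\in\{\pm e_1,\dots,\pm e_n\}$, the set $\{x\in K:x+de\notin K\}$ meets each line parallel to $e$ in length at most $d$. Conditionally on the past, each $w_i$ lies in this set with probability at most $d/(2s)$. By a union bound, with probability at least $1-\eta$, every $w_i\in K$ has all $2n$ points $w_i+de$ in $K$. On this event, convexity gives

$$B(w_i,r')\subset K\quad\text{for some }i,\qquad r':=\frac d{\sqrt n}=\frac{\eta r}{2Nn^2}.$$

Let $A$ be the affine hull of those $w_i$ that lie in $X$. Its dimension is less than $N$. If $A$ is a point, return it. Otherwise, project each further answer onto the direction space of $A$ and normalize it, using any unit vector of that space when the projection is zero. At a query in $(X\cap A)\setminus K$, the projection is nonzero because $K\cap A\neq\emptyset$. We have thus built a silent oracle for $K\cap A$.

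Run TPM-I on $X\cap A$ with radius $r'$. This takes $O(N\log(NR/r'))$ calls and succeeds on the event above. □

### 3.4. Quasi-Convex Problems and Delays

We now return to problem (1). Exact minimization is the case $t=f^*$ of the next statement.

**Corollary 1.** *Suppose that $K_t$ contains a ball of known radius $r$ and that the oracle is as in Lemma 1. Without knowing $t$, both TPM-I and TPM-II return points $a,b\in X$, possibly equal, with*

$$\min\{f(a),f(b)\}\le t.$$

*For $0<\delta\le r$, at most $\log_2(R/\delta)$ further calls give a point $x\in X$ with $\operatorname{dist}(x,K_t)\le\delta$. This second assertion holds for every $K$ satisfying Assumption 1.*

**Proof.** The first assertion follows from Lemma 1 and Theorems 2 and 3.

For the second, query $w:=(a+b)/2$. One endpoint $v\in\{a,b\}$ satisfies $\langle g,v-w\rangle\ge0$, and we replace it by $w$. As in Theorem 1, the pair still meets $K$. After $\lceil\log_2(R/\delta)\rceil-1$ such steps, its midpoint is within $\delta$ of $K$. □

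**Remark 3.**

(i) When $X^*$ contains the ball, one comparison between $f(a)$ and $f(b)$ identifies an exact solution. A fair coin selects one with probability at least $1/2$.

(ii) The case $t>f^*$ covers star subgradients that become unreliable below an unknown level.

(iii) If answers are delayed by at most a known number $\tau$ of iterations, hold each query for $\tau+1$ iterations and use the last answer. All the bounds above are then multiplied by $\tau+1$.

DSSM-I [5] itself also converges without a stopping test when the target set contains a ball. Its iteration is

$$x_{k+1}:=P_X(x_k-\alpha_kg_{k-\tau_k}),\qquad0\le\tau_k\le\tau,$$

where $x_{-\tau}=\dots=x_0\in X$ and $g_j$ is the answer at $x_j$. We use geometric step sizes, as Goffin [17] did for convex functions.

**Theorem 5.** *Let Assumption 1 hold, and put*

$$\theta:=\Bigl(1-\frac1{16(\tau+1)\kappa^2}\Bigr)^{1/2},\qquad\alpha_k:=\frac{r\theta^k}{8(\tau+1)}.$$

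*Then DSSM-I satisfies $\operatorname{dist}(x_k,K)\le R\theta^k$ for all $k\ge0$, and its iterates converge to a point in the closure of $K$. For $K=X^*$, the limit solves (1).*

**Proof.** Since $\theta^\tau\ge1/2$, we have $\|x_k-x_{k-\tau_k}\|\le2\tau\alpha_k$. Define

$$s_k:=4(\tau+1)\alpha_k,\qquad C_k:=\{y:B(y,s_k)\subset K\},\qquad d_k:=\operatorname{dist}(x_k,C_k).$$

The sets $C_k$ increase with $k$ and contain $c$. We prove by induction that $d_k\le2\kappa s_k=R\theta^k$. This is clear for $k=0$.

**Case 1:** $x_{k-\tau_k}\notin K$. For $y\in C_k$, inequality (2) gives

$$\langle g_{k-\tau_k},x_k-y\rangle\ge s_k-2\tau\alpha_k=(2\tau+4)\alpha_k.$$

By nonexpansiveness,

$$d_{k+1}^2\le d_k^2-4(\tau+1)\alpha_k^2\le4\kappa^2s_k^2\theta^2.$$

**Case 2:** $x_{k-\tau_k}\in K$. By convexity, $x_{k-\tau_k}+(s_k/r)(c-x_{k-\tau_k})\in C_k$. Therefore

$$d_{k+1}\le\kappa s_k+(2\tau+1)\alpha_k\le(\kappa+\tfrac12)s_k\le2\kappa\theta s_k.$$

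This completes the induction. The iterates converge because $\sum_k\alpha_k<\infty$. □

## 4. Lower Bounds

The lower bounds already hold for convex objectives. In this section, $X:=B(0,R/2)$. An *instance* consists of a convex piecewise affine function whose solution set contains a ball of radius $r$, together with a choice of unit star subgradient at every point of $X$. Methods observe only these vectors and may be randomized.

**Theorem 6.** *Let $\kappa\ge8$.*

(i) *No method that stops after finitely many calls returns a point of $X^*$ with probability greater than $1/2$ on every instance.*

(ii) *Suppose that a method makes at most $N$ calls and, on every instance, returns a point within distance $\delta>0$ of $X^*$ with probability at least $2/3$. Then $N\ge\log_2(R/\delta)-5$.*

**Proof.** For $\gamma\in[-R/4,R/4]$, consider

$$f_\gamma^\pm(x):=\max\{0,\pm(\langle e_1,x\rangle-\gamma)\}.$$

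Both solution sets contain a ball of radius $R/8$. The oracle that returns $e_1$ when $\langle e_1,x\rangle>\gamma$, and $-e_1$ otherwise, gives star subgradients of both functions. The output $\hat x$ therefore has the same distribution for both.

(i) A method as described would have $\langle e_1,\hat x\rangle=\gamma$ with positive probability for every $\gamma$. For a fixed random seed, however, there are only countably many finite answer sequences, and hence countably many outputs. Averaging over a uniform $\gamma$ gives a contradiction.

(ii) For every $\gamma$, we have $|\langle e_1,\hat x\rangle-\gamma|\le\delta$ with probability at least $1/3$. Take $M\ge R/(6\delta)$ values of $\gamma$ spaced $3\delta$ apart. For a fixed seed there are at most $2^N$ outputs, and each serves at most one of these values. Thus $2^N\ge M/3\ge R/(18\delta)$. □

The next bound adapts the classical nested-box argument [8], in the randomized form of Braun, Guzmán and Pokutta [18].

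**Theorem 7.** *Let $\kappa\ge20$. Suppose that a method makes at most $N$ calls and, on every instance, returns two points of which one is within distance $r$ of $X^*$ with probability at least $2/3$. Then*

$$N+2\ge c_0\,n\ln(1+\kappa^2/n)$$

*for an absolute constant $c_0>0$.*

**Proof.** Put

$$m:=\min\{n,\lfloor\kappa^2/400\rfloor\},\qquad p:=\Bigl\lfloor\log_4\frac\kappa{5\sqrt m}\Bigr\rfloor\ge1,\qquad d:=mp.$$

Write each $j\in\{1,\dots,d\}$ as $j=(l-1)m+i$ with $1\le i\le m$ and $1\le l\le p$. Set $u_j:=e_i$ and $s_j:=R4^{-l}/\sqrt m$, so that $s_j\ge5r$. For $\omega\in\{\pm1\}^d$, define $z_0:=0$ and

$$z_j:=z_{j-1}+\omega_js_ju_j,\qquad h_j(x):=\omega_j\langle u_j,z_{j-1}-x\rangle,$$

$$f_\omega(x):=\max\Bigl\{0,\ \max_{j\le d}\,(2\kappa)^{-j}\bigl(h_j(x)+2r\bigr)\Bigr\}.$$

We have $\|z_j\|\le R/3$ and $h_j(z_d)\le-\frac23s_j\le-3r$ for all $j$. Hence $X^*=\{x\in X:\max_jh_j(x)\le-2r\}$ contains $B(z_d,r)$.

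The oracle returns $-\omega_ju_j$ for the first index $j$ attaining the inner maximum. This is a unit star subgradient. On $X$, every $h_j+2r$ is at most $2R$. Consequently, if $h_j(x)\ge0$, then piece $j$ strictly exceeds all later pieces at $x$, and the answer depends only on $\omega_1,\dots,\omega_j$.

Fix the seed and choose $\omega$ uniformly. Regard the outputs as two additional queries, so that the queries are $x_1,\dots,x_{N+2}$. Put $J_0:=0$. Let $J_k$ be the first index $j>J_{k-1}$ with $h_j(x_k)\ge0$, or $d+1$ if there is none.

By induction, $x_k$ is determined by the signs with index at most $J_{k-1}$. Given all earlier signs, each subsequent sign $\omega_j$ makes $h_j(x_k)\ge0$ with probability at least $1/2$. Hence $\mathbb E[J_k-J_{k-1}]\le2$.

A point within distance $r$ of $X^*$ has all $h_j<0$, so success forces $J_{N+2}=d+1$. It follows that

$$\tfrac23(d+1)\le\mathbb E J_{N+2}\le2(N+2),$$

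where we have also averaged over the seed.

If $m=n$, then $p$ is at least a constant multiple of $\ln(1+\kappa^2/n)$. Otherwise, $d\ge\kappa^2/800\ge n\ln(1+\kappa^2/n)/800$. □

**Corollary 2.** *Let $\kappa\ge\max\{n,64\}$ and $0<\delta\le r$. Under Assumption 1, the worst-case number of calls needed to find a point within distance $\delta$ of $K$ is*

$$\Theta\bigl(n\log\kappa+\log(R/\delta)\bigr).$$

*This holds for deterministic methods and for randomized methods with success probability $2/3$. It also holds for problem (1) with $K=X^*$ and a unit star subgradient oracle.*

**Proof.** Theorem 2 and Corollary 1 give the upper bound. Since $R/\delta\ge64$, Theorem 6 gives $N\ge\frac16\log_2(R/\delta)\ge1$. Since $\kappa^2/n\ge\kappa$, Theorem 7 then gives $3N\ge N+2\ge c_0n\ln\kappa$. □

## 5. Conclusions

When the solution set of a quasi-convex problem on a compact convex set contains a ball of known radius, unit star subgradients alone determine two points of which one is optimal. Two is the least possible number. For $R/r\ge\max\{n,64\}$, the number of calls has the same order as for a separation oracle that confirms membership. Each further call halves the bound on the distance to the solution set, in every dimension. Under the same ball assumption and bounded delays, DSSM-I with suitable geometric steps converges linearly without knowing $f^*$.

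Several questions remain open. In high dimension, Theorems 4 and 7 determine the randomized complexity up to a logarithmic factor, but the dimension-free deterministic exponent is only known to lie between $2$ and $10$. The list contraction relies on exact separation outside the target set, and we have not treated inexact cuts there. We have also not studied the arithmetic cost or the numerical performance of the methods.
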